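\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\greedy}{\textnormal{\textsc{Greedy}}}

\title{A Short Proof of the Sample Complexity of Best Arm Retention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of Best Arm Retention (BAR) asks for $m$ of the $n$ arms of a stochastic bandit such that, with probability at least $1-\delta$, one of them is $\eps$-optimal. Chen, He and Zhang showed that its sample complexity is $\Theta\big(\frac{n-m}{\eps^2}\log\frac{n-m}{n\delta}\big)$. We give a short proof of their theorem over its whole parameter range, quoting only Hoeffding's inequality.
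\begin{itemize}
\item For the upper bound, we replace median elimination by a single rule: keep sampling the empirically best arm, and stop at a uniformly random step. The analysis is one counting argument.
\item For the lower bound, we apply $\log x\le x-1$ to a weighted likelihood ratio and sum over the arms. No property of the KL divergence is needed.
\item The same algorithm attains the optimal sample complexity of the variant $r$-BAR, for which Chen, He and Zhang used mirror descent.
\end{itemize}
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In the stochastic multi-armed bandit (MAB) model, which goes back to \cite{Rob52}, a player learns about $n$ unknown reward distributions, called arms, by drawing one sample at a time. Its basic exploration task is \emph{Best Arm Identification} (BAI), in which the player must name an arm whose mean is the highest or nearly so.

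A streaming algorithm can store only some of the arms, so it has to drop the others without losing the best one. This motivates \emph{Best Arm Retention} (BAR) \cite{AW22,HYZ25}, where the player keeps $m$ arms instead of one. Say that an arm is $\eps$-optimal if its mean falls short of the highest mean by less than $\eps$. An $(\eps,\delta)$-BAR algorithm must keep such an arm with probability at least $1-\delta$. The main theorem of Chen, He and Zhang determines how many samples this takes.

\begin{theorem}[\cite{CHZ25}]\label{thm:main}
Let $1\le m<n$, $0<\eps\le\frac18$, $\beta\in(0,1)$ and $0<\delta\le\frac{n-m}{n}(1-\beta)$. Then $(\eps,\delta)$-BAR has sample complexity
\[
\Theta\left(\frac{n-m}{\eps^2}\log\frac{n-m}{n\delta}\right),
\]
where the implied constants depend only on $\beta$.
\end{theorem}

We give a simpler proof of both halves of this theorem. In \cite{CHZ25}, the upper bound is a reduction to BAI, and its difficulty lies in the median elimination theorem of \cite{EMM06}, which is quoted there. We keep the reduction and prove what it needs from scratch. Our algorithm has one parameter, a batch size. It has no elimination phases and no schedule of accuracies or confidence levels. The lower bound in \cite{CHZ25} combines a change-of-measure lemma, an averaging lemma and an estimate for the binary KL divergence. We keep the hard instances and replace these three lemmas by one pointwise inequality.

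The same paper studies $r$-BAR, where the best retained mean must be within $r$ of the highest mean in expectation. Its algorithm for that problem relies on a regret bound for mirror descent. Here the result follows by integrating the tail bound proved for Theorem~\ref{thm:main}.

\begin{theorem}[\cite{CHZ25}]\label{thm:r}
For $0<r\le\frac{n-m}{16n}$, the problem $r$-BAR has sample complexity $\Theta\big(\frac{(n-m)^3}{(nr)^2}\big)$.
\end{theorem}

The range of $r$ is left implicit in \cite{CHZ25}. It is the one in which their reduction to Theorem~\ref{thm:main} applies.

\subsection*{Related Work}

Sampling all arms equally finds an $\eps$-optimal arm with $O(n\eps^{-2}\log(n/\delta))$ samples. Median elimination \cite{EMM06} removes the $n$ from the logarithm and is the standard way to do so. Other elimination schemes give better constants \cite{HKS20} or work without knowledge of $\eps$ \cite{ZSSJ23}.

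The work closest to our upper bound is that of Li, Fan and Hong \cite{LFH23}. Our sampling rule is a batched form of their explore-first greedy procedure. They also observed that the running average of the best arm is a barrier below which no arm is sampled. Their guarantees are asymptotic in $n$, concern Gaussian rewards, and assume either a fixed gap or a bounded number of good arms; see \cite{LFH24} for an extension of their method to the selection of good subsets. Returning the arm played at a random step is a known device as well. It appears in \cite{BMS09} and is used for $r$-BAR in \cite{CHZ25}. Our contribution is to combine the two, which gives the optimal PAC bound on every instance in a few lines.

The hard instances for the lower bound go back to \cite{MT04}. They are usually analyzed through the change-of-measure lemma of \cite{KCG16}. Averaging the resulting inequalities by convexity is the general route to Fano-type bounds described in \cite{GMS20}; a recent bandit application of such bounds is \cite{BZOS26}. Our pointwise inequality is an elementary form of the Donsker--Varadhan variational inequality \cite{DV75}. That principle is classical, and what we add is a direct application of it to the dropped arms.

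\section{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. We need two standard facts.

\begin{fact}\label{fact:log}
For all $x>0$, we have $1-\frac1x\le\log x\le x-1$.
\end{fact}

\begin{fact}[Hoeffding's inequality \cite{Hoe63}]\label{fact:hoeffding}
Let $\hat\mu$ be the average of $N$ independent $[0,1]$-valued random variables with mean $\mu$. For $x>0$, each of the events $\hat\mu\ge\mu+x$ and $\hat\mu\le\mu-x$ has probability at most $e^{-2Nx^2}$.
\end{fact}

\subsection{Multi-Armed Bandits}

An instance consists of $n$ distributions on $[0,1]$ with means $\mu_1,\dots,\mu_n$. A pull of arm $i$ returns a fresh independent sample from the $i$-th distribution. An algorithm chooses its pulls, its stopping time and its output from the rewards seen so far and its own random bits. We let $T$ be the total number of pulls and $T_i$ the number of pulls of arm $i$.

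\subsection{Best Arm Retention}

When it stops, a BAR algorithm retains $m$ arms and drops the set $D$ of the remaining ones. Its loss is
\[
G=\max_{i\in[n]}\mu_i-\max_{i\notin D}\mu_i .
\]
It solves $(\eps,\delta)$-BAR if $\Prb[G<\eps]\ge1-\delta$ on every instance, and $r$-BAR if $\E[G]<r$ on every instance. The sample complexity is the infimum, over such algorithms, of the worst-case value of $\E[T]$. Our upper bounds on $T$ hold on every run, so the theorems also hold if one counts the maximum number of pulls.

Throughout, we put
\[
k=n-m,\qquad \lambda=\frac{k}{n\delta}.
\]
The hypothesis on $\delta$ in Theorem~\ref{thm:main} then reads $1/\lambda\le1-\beta$, and the claimed complexity is $\Theta(k\eps^{-2}\log\lambda)$.

\section{Tight Bounds for $(\eps,\delta)$-BAR}

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:ub} and~\ref{thm:lb} below.

\subsection{Upper Bound}

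\subsubsection{BAI: Greedy with Random Stopping}

A \emph{batch} is a group of $b$ pulls of the same arm. The \emph{leader} is the arm with the highest average over all its rewards so far, with ties broken by index.

\begin{algorithm}[ht]
\caption{$\greedy(S,b)$}\label{alg:greedy}
\begin{algorithmic}[1]
\State Give one batch to each arm of $S$.
\State Draw $\tau$ uniformly from $\{1,\dots,|S|\}$.
\State For $t=1,\dots,\tau$: let $a_t$ be the current leader in $S$, and give it one more batch.
\State \Return $a_\tau$.
\end{algorithmic}
\end{algorithm}

The procedure makes at most $2|S|b$ pulls. As long as the best arm is not underestimated, a bad arm can lead only while it is overestimated. Some arms may well be overestimated, but they account for few of the steps, and a random step is unlikely to be one of these.

\begin{lemma}\label{lem:greedy}
For every integer $b\ge1$ and every $\eps>0$, the output of $\greedy(S,b)$ fails to be $\eps$-optimal within $S$ with probability at most $3e^{-b\eps^2/2}$.
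\end{lemma}

\begin{proof}
Put $s=|S|$ and $\gamma=e^{-b\eps^2/2}$. We may assume $\gamma\le\frac13$. Let $i^*$ be a best arm of $S$, let $\theta=\mu_{i^*}-\eps/2$, and call $i\in S$ \emph{bad} if $\mu_i\le\mu_{i^*}-\eps$.

Draw an infinite sequence of rewards for each arm in advance, and let $\hat\mu_{i,\ell}$ be the average of the first $\ell\ge1$ batches of arm $i$. These rewards determine the leaders $a_1,\dots,a_s$ of a run with $s$ steps, and $\tau$ is independent of them. Define
\[
X=\#\{\ell:\hat\mu_{i^*,\ell}<\theta\},\qquad
Y=\#\{(i,\ell): i\text{ is bad and }\hat\mu_{i,\ell}\ge\theta\}.
\]
Each event counted here has probability at most $\gamma^\ell$ by Fact~\ref{fact:hoeffding}. Since $\sum_{\ell\ge1}\gamma^\ell\le\frac32\gamma$, we get $\E[X]\le\frac32\gamma$ and $\E[Y]\le\frac32s\gamma$.

Suppose $X=0$. Then the leader always has average at least $\theta$. So a step at which a bad arm $i$ leads, having received $\ell$ batches, yields a pair $(i,\ell)$ counted by $Y$. No pair arises twice, because the leader receives a new batch. Hence at most $Y$ of the $s$ steps have a bad leader. It follows that
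\[
\Prb[a_\tau\text{ is bad}]\le\Prb[X\ge1]+\frac{\E[Y]}{s}\le3\gamma.\qedhere
\]
\end{proof}

In particular, $2n\lceil2\eps^{-2}\log(3/\delta)\rceil$ pulls suffice to find an $\eps$-optimal arm among $n$ with probability at least $1-\delta$.

\subsubsection{From BAI to BAR}

We now use the reduction of \cite{CHZ25}, with $\greedy$ as the subroutine.

\begin{algorithm}[ht]
\caption{Retaining $m=n-k$ arms with batch size $b$}\label{alg:bar}
\begin{algorithmic}[1]
\State Pick a uniformly random set $S\subseteq[n]$ of size $k+1$.
\State Drop the $k$ arms of $S$ other than the output of $\greedy(S,b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Part of Theorem~\ref{thm:main}]\label{thm:ub}
Under the hypotheses of Theorem~\ref{thm:main}, Algorithm~\ref{alg:bar} with $b=\lceil2\eps^{-2}\log(6\lambda)\rceil$ solves $(\eps,\delta)$-BAR with
\[
T\le\frac{36}{\beta}\cdot\frac{k}{\eps^2}\log\lambda .
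\]
\end{theorem}

\begin{proof}
Fix a best arm. If it is outside $S$, it is retained. It lies in $S$ with probability $\frac{k+1}{n}\le\frac{2k}{n}$, and in that case an arm that is $\eps$-optimal within $S$ is $\eps$-optimal overall. By Lemma~\ref{lem:greedy}, for every $b\ge1$ and $\eps>0$,
\begin{equation}\label{eq:tail}
\Prb[G\ge\eps]\le\frac{6k}{n}e^{-b\eps^2/2}
\qquad\text{and}\qquad T\le4kb .
\end{equation}
For our choice of $b$, the first bound is at most $\frac{k}{n\lambda}=\delta$. Fact~\ref{fact:log} gives $\log\lambda\ge1-1/\lambda\ge\beta$, so $\log6\le\frac2\beta\log\lambda$. Thus $b\le3\eps^{-2}\log(6\lambda)\le\frac{9}{\beta}\eps^{-2}\log\lambda$.
\end{proof}

\subsection{Lower Bound}

We use the Bernoulli instances of \cite{MT04,CHZ25}. The instance $\HH_1$ has means $(\frac12+\eps,\frac12,\dots,\frac12)$. For $j\ge2$, the instance $\HH_j$ is obtained from $\HH_1$ by raising the mean of arm $j$ to $\frac12+2\eps$. Write $\Prb_j$ and $\E_j$ for probability and expectation on $\HH_j$. For every $j\in[n]$, the only $\eps$-optimal arm of $\HH_j$ is $j$. An $(\eps,\delta)$-BAR algorithm therefore satisfies $\Prb_j[j\in D]\le\delta$.

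An algorithm that runs forever on $\HH_1$ with positive probability has $\E_1[T]=\infty$, so it suffices to prove the following.

\begin{theorem}[Part of Theorem~\ref{thm:main}]\label{thm:lb}
Under the hypotheses of Theorem~\ref{thm:main}, every $(\eps,\delta)$-BAR algorithm that stops almost surely on $\HH_1$ satisfies
\[
\E_1[T-T_1]\ge\frac{\beta}{44}\cdot\frac{k}{\eps^2}\log\lambda .
\]
\end{theorem}

\begin{proof}
We may assume that the left side is finite. A \emph{transcript} $\omega$ records the pulls, the rewards and the set $D$ of a finished run. Its probability is the product of the probabilities of its rewards, times a factor that does not depend on the instance. Hence $\Prb_j[\omega]=Z_j(\omega)\Prb_1[\omega]$, where
\[
Z_1=1,\qquad Z_j=(1+4\eps)^{U_j}(1-4\eps)^{V_j}\quad(j\ge2),
\]
and $U_j,V_j$ count the ones and the zeros returned by arm $j$. On $\HH_1$, each pull of an arm $j\ge2$ is a fair coin independent of the past, so $\E_1[U_j]=\E_1[V_j]=\frac12\E_1[T_j]$. By Fact~\ref{fact:log} and $16\eps^2\le\frac14$,
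\begin{equation}\label{eq:drift}
\sum_{j=1}^n\E_1[\log Z_j]=\tfrac12\log(1-16\eps^2)\,\E_1[T-T_1]\ge-11\eps^2\,\E_1[T-T_1].
\end{equation}

Let $I_j$ be the indicator of $j\in D$, and let $w\ge1$. Applying $\log x\le x-1$ to $x=w^{I_j}Z_j$ gives
\begin{equation}\label{eq:key}
I_j\log w+\log Z_j\le(Z_j-1)+(w-1)I_jZ_j .
\end{equation}
Summing over transcripts shows that $\E_1[Z_j]\le1$ and $\E_1[I_jZ_j]=\Prb_j[j\in D]\le\delta$. Also $\sum_jI_j=k$. Take expectations in \eqref{eq:key}, sum over $j\in[n]$, and use \eqref{eq:drift} to obtain
\[
11\eps^2\,\E_1[T-T_1]\ge k\log w-n\delta(w-1).
\]

Now choose $w=\sqrt\lambda$, so that $n\delta=k/w^2$ and $1/w\le\sqrt{1-\beta}\le1-\beta/2$. By Fact~\ref{fact:log},
\[
n\delta(w-1)=\frac kw\Big(1-\frac1w\Big)\le\Big(1-\frac\beta2\Big)k\log w .
\]
Therefore $11\eps^2\,\E_1[T-T_1]\ge\frac\beta2k\log w=\frac\beta4k\log\lambda$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

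\begin{remark}
The lower bound of \cite{CHZ25} can also be shortened by averaging with the joint convexity of the KL divergence, as in \cite{GMS20}. That route still needs data processing for stopped runs, together with convexity, monotonicity and a lower estimate for the binary divergence. None of these is needed above, because \eqref{eq:key} is linear in $I_j$ and can be summed as it stands.
\end{remark}

\begin{remark}
Inequality \eqref{eq:key} also yields the slightly finer expression in the lower bound of \cite{CHZ25}. Sum it over $j\ge2$ only, use $\E_1[\sum_{j\ge2}I_j]\ge k-\delta$, and take $w=\frac{k-\delta}{(n-1)\delta}\ge\lambda$. This gives $11\eps^2\E_1[T-T_1]\ge(k-\delta)(\log w-1+1/w)$. The elementary bound $\log w\ge2\frac{w-1}{w+1}$ for $w\ge1$ shows that $1-\frac1w\le\frac{1+1/w}{2}\log w\le(1-\frac\beta2)\log w$. Hence
\[
\E_1[T-T_1]\ge\frac{\beta(n-m-\delta)}{22\eps^2}\log\frac{n-m-\delta}{(n-1)\delta}.
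\]
The calculation in \cite{CHZ25} proves this with $24$ in place of $22$. (The statement there has $2$, as a factor $12$ from the proof is not carried over.)
\end{remark}

\section{$r$-BAR}

For a fixed $b$, Algorithm~\ref{alg:bar} does not depend on $\eps$. We can therefore integrate \eqref{eq:tail} over $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:r}]
By \eqref{eq:tail},
\[
\E[G]=\int_0^\infty\Prb[G\ge\eps]\,d\eps\le\frac{6k}{n}\sqrt{\frac{\pi}{2b}}<\frac{8k}{n\sqrt b}.
\]
Taking $b=\lceil(8k/(nr))^2\rceil$ gives $\E[G]<r$ with $T\le4kb=O(k^3/(nr)^2)$.

For the lower bound we follow \cite{CHZ25}. By Markov's inequality, an $r$-BAR algorithm solves $(\eps,\delta)$-BAR with $\eps=2nr/k\le\frac18$ and $\delta=\frac{k}{2n}$. Theorem~\ref{thm:main} with $\beta=\frac12$ shows that it needs $\Omega(k/\eps^2)=\Omega(k^3/(nr)^2)$ samples.
\end{proof}

\section{Conclusion and Future Work}

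The sample complexities of $(\eps,\delta)$-BAR and $r$-BAR both follow from two short arguments: a count of the steps at which a bad arm leads, and the pointwise inequality \eqref{eq:key}.

As in \cite{CHZ25}, the two bounds drift apart as $\beta\to0$, that is, as $\delta$ approaches the trivial threshold $\frac{n-m}{n}$. We have not treated that regime. Nor have we considered the regret complexity of $r$-BAR, and it would be interesting to know whether a greedy rule helps with the conjecture of \cite{CHZ25} on that quantity.

\begin{thebibliography}{BZOS26}

\bibitem[AW22]{AW22}
S.~Assadi and C.~Wang.
Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity.
In \emph{NeurIPS}, 2022.

\bibitem[BMS09]{BMS09}
S.~Bubeck, R.~Munos and G.~Stoltz.
Pure exploration in multi-armed bandits problems.
In \emph{ALT}, 2009.

\bibitem[BZOS26]{BZOS26}
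R.~Bongole, A.~Zamani, T.~J. Oechtering and M.~Skoglund.
Minimax quantile lower bounds for interactive statistical decision making with privacy.
arXiv:2606.23096, 2026.

\bibitem[CHZ25]{CHZ25}
H.~Chen, Y.~He and C.~Zhang.
On the problem of best arm retention.
arXiv:2504.11866, 2025.

\bibitem[DV75]{DV75}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I.
\emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem[EMM06]{EMM06}
E.~Even-Dar, S.~Mannor and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem[GMS20]{GMS20}
S.~Gerchinovitz, P.~M\'enard and G.~Stoltz.
Fano's inequality for random variables.
\emph{Statistical Science}, 35(2):178--201, 2020.

\bibitem[HKS20]{HKS20}
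A.~Hassidim, R.~Kupfer and Y.~Singer.
An optimal elimination algorithm for learning a best arm.
In \emph{NeurIPS}, 2020.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[HYZ25]{HYZ25}
Y.~He, Z.~Ye and C.~Zhang.
Understanding memory-regret trade-off for streaming stochastic multi-armed bandits.
In \emph{SODA}, 2025.

\bibitem[KCG16]{KCG16}
E.~Kaufmann, O.~Capp\'e and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem[LFH23]{LFH23}
Z.~Li, W.~Fan and L.~J. Hong.
The (surprising) sample optimality of greedy procedures for large-scale ranking and selection.
arXiv:2303.02951, 2023.

\bibitem[LFH24]{LFH24}
Z.~Li, W.~Fan and L.~J. Hong.
Sample-optimal large-scale optimal subset selection.
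Preprint, 2024.

\bibitem[MT04]{MT04}
S.~Mannor and J.~N. Tsitsiklis.
The sample complexity of exploration in the multi-armed bandit problem.
\emph{Journal of Machine Learning Research}, 5:623--648, 2004.

\bibitem[Rob52]{Rob52}
H.~Robbins.
Some aspects of the sequential design of experiments.
\emph{Bulletin of the American Mathematical Society}, 58:527--535, 1952.

\bibitem[ZSSJ23]{ZSSJ23}
Y.~Zhao, C.~Stephens, C.~Szepesv\'ari and K.-S. Jun.
Revisiting simple regret: Fast rates for returning a good arm.
In \emph{ICML}, 2023.

\end{thebibliography}

\end{document}
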